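# When Loss Design Makes Decision Trees Robust To Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real labels contain errors, and the chance of an error varies from one example to the next. Recent work reported that loss correction and symmetric losses do not protect decision trees from label noise. We determine, up to boundary cases, which instance-dependent noise models can be overcome by some loss. The answer is a geometric condition on the possible rows of the transition matrix. When it holds, a designed loss lets greedy induction reach clean error $\varepsilon$ under weak learning, with a number of leaves and noisy samples polynomial in $1/\varepsilon$. When it fails, no loss works. Gini and entropy can need $2^{\Omega(1/\varepsilon)}$ leaves even when the target is a single test. For uniform flips among three or more classes, one symmetric loss works at every noise level.

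**INTRODUCTION AND RELATED WORK**

Mislabeled examples are common, and changing the loss is one of the simplest defenses. Loss correction (Patrini et al., 2017) and symmetric losses (Ghosh et al., 2017a) come with guarantees for risk minimizers, as do losses designed for a set of transition matrices (Cid-Sueiro et al., 2014). Decision trees are grown greedily, so these guarantees do not transfer. Sztukiewicz et al. (2024) showed that forward correction leaves the structure of a tree unchanged. They also argued that symmetric losses stall growth, and called for other methods. Wilton & Ye (2024) proved that growth stops early for a class of losses that includes the mean absolute error.

Positive results are limited. Gini splitting is unaffected by binary symmetric noise of constant rate (Ghosh et al., 2017b), and branching programs can boost under such noise (Kalai & Servedio, 2005). Kearns & Mansour (1999) proved that greedy trees boost on clean binary data, with $(1/\varepsilon)^{O(1/\gamma^2)}$ leaves for their best criterion when the weak hypotheses have advantage $\gamma$. Blanc et al. (2022) allow arbitrary corruption, but only at rate $O(\gamma\varepsilon)$, and their trees have size $\exp(O(1/(\gamma\varepsilon)^2))$. Under binary instance-dependent noise, boosting reaches an error close to the largest noise rate (Diakonikolas et al., 2021), while optimal error is hard for statistical query algorithms (Chen et al., 2020).

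For which kinds of noise can *some* loss drive the clean error of a greedy tree to zero while the noise level stays fixed? We answer this question for general convex noise models and construct the loss. Its tree size has the same form as the noise-free bound of Kearns and Mansour.

**THEORETICAL ANALYSIS**

There are $c\ge2$ classes. Let $\Delta\subset\mathbb R^c$ be the probability simplex, with vertices $e_k$ and center $u$. An example $X\sim P$ has true class $f(X)$. Its observed one-hot label $\tilde Y$ has conditional distribution $q(X)\in\Delta$, which is row $f(X)$ of the transition matrix $T(X)$.

A *noise model* is a tuple $K=(K_1,\dots,K_c)$ of nonempty compact convex subsets of $\Delta$. It requires only that
$$q(x)\in K_{f(x)}\quad\text{for every }x.$$
The designer of the loss knows $K$. The function $q$ is unknown and may be adversarial. The *clean error* of a classifier $\hat f$ is $P(\hat f\ne f)$.

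Trees use tests $h(x)\in\{0,1\}$ from a finite set $\mathcal H$. An instance $(P,f,q,\mathcal H)$ is *$\gamma$-weakly learnable* if the following holds. For every set $S$ of classes and all distributions $D_+$ on $\{f\in S\}$ and $D_-$ on $\{f\notin S\}$, some $h\in\mathcal H$ satisfies
$$|D_+(h=1)-D_-(h=1)|\ge2\gamma .$$
This is the usual weak learning assumption for unions of classes, restricted to balanced distributions. It concerns only the true labels.

A loss $\mathcal L$ has impurity $\Phi(p)=\inf_v\sum_kp_k\mathcal L(e_k,v)$, which is concave and which we assume finite. A node $A$ has label mass $y(A)=\mathbb E[\mathbf 1_A\tilde Y]$, mean label $q_A=y(A)/P(A)$ and risk $P(A)\Phi(q_A)$. The *gain* of a split is the resulting decrease in risk. *Greedy induction* repeatedly makes a split of largest gain over all leaves and tests, for $t$ steps. It may stop earlier if no gain is positive. On a sample it uses empirical label masses.

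**A geometric condition yields a robust loss.** Hyperplanes are taken within the affine hull of $\Delta$. We call $K$ *separated* if every point of $\Delta$ lies on a hyperplane that misses all the sets $K_k$, except that it may contain one of them entirely.

**Theorem 1.** *Let $K$ be separated. There are a bounded loss, minimized by the weighted mean, and a constant $C$, both depending only on $K$, with the following property. Let $\varepsilon,\alpha\in(0,1)$ and*
$$t\ge(2/\varepsilon)^{C/\gamma^2},\qquad n\ge Ct^2\varepsilon^{-2}\big(t\log(2|\mathcal H|)+\log(1/\alpha)\big).$$
*On any $\gamma$-weakly learnable instance, run $t$ steps of greedy induction on $n$ independent noisy examples. Give each leaf the class $k$ whose $K_k$ is nearest in $\ell_1$ to its empirical mean label. With probability at least $1-\alpha$, the clean error is at most $\varepsilon$.*

Appendix A.2 constructs the loss and proves the theorem. The matrix $T(x)$ is never estimated and need not be invertible. Exponential dependence on $1/\gamma^2$ is unavoidable for trees even without noise (Kearns & Mansour, 1999).

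**The condition is necessary up to the boundary.** We say that a loss *tolerates* $K$ if for all $\gamma,\varepsilon>0$ there is a $t$ with the following property. On every $\gamma$-weakly learnable instance, $t$ greedy steps with exact label masses give a tree that has some labeling with clean error at most $\varepsilon$. No rate is required. Growth may continue at zero gain. Ties may be broken by any deterministic rule whose only information about the distribution is the label masses of the nodes and their candidate children.

**Theorem 2.** *If some loss tolerates $K$, then every noise model $K'$ with each $K'_k$ in the relative interior of $K_k$ is separated.*

Appendix A.3 gives the proof. Thus, if any loss converges at any rate, a designed loss converges at a polynomial rate on every model strictly inside $K$.

**Standard losses need exponentially many leaves.** The impurity in Theorem 1 is affine on each $K_k$, so it does not reward splits that only predict the noise within a class. Curvature in those directions is costly.

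**Theorem 3.** *Suppose some $K_k$ contains a segment of strictly positive vectors along which $\Phi$ is strongly concave. For every small $\varepsilon>0$ there is an instance that is classified perfectly by a single test, and on which every greedy tree grown from exact label masses needs $2^{\Omega(1/\varepsilon)}$ leaves to have clean error below $\varepsilon$.*

Appendix A.4 gives the construction. It applies to Gini and entropy whenever some $K_k$ contains two strictly positive rows, however close. Forward correction with unconstrained leaf values does not help, since it preserves the gains (Sztukiewicz et al., 2024). Backward correction of Gini does not help either, since $1-\|T^{-1}p\|^2$ is still strongly concave.

**A symmetric loss is suitable for tree growth when $c\ge3$.** Consider uniform flips with an instance-dependent rate:
$$q(x)=\lambda(x)e_{f(x)}+(1-\lambda(x))u,\qquad \lambda(x)\in[0,1].\tag{1}$$
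With $\|\cdot\|$ the Euclidean norm, define for $v\in\Delta$
$$\mathcal L_\circ(y,v)=1-\frac{\langle y,v-u\rangle}{\|v-u\|},\qquad \mathcal L_\circ(y,u)=1.$$
This is a centered spherical score. It is also a normalized form of the multiclass unhinged loss (van Rooyen et al., 2015; Lemire Paquin et al., 2026). It takes values in $[0,2]$, and it is symmetric because $\sum_k\mathcal L_\circ(e_k,v)=c$. By Cauchy–Schwarz it is minimized by the weighted mean, and its impurity is $1-\|p-u\|$.

This corrects Theorem 2 of Sztukiewicz et al. (2024), which asserts that a plurality indicator minimizes every non-negative symmetric loss. For class counts $(2,1,0)$, the mean has total loss $3-\sqrt2$, while $e_1$ has the larger loss $3-\sqrt{3/2}$. Their proof has $w_1-w_k$ in place of $w_k-w_1$. Their conclusion that growth can stall remains valid for two classes.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for every $c\ge3$ and every $\lambda$ in (1). Assume $\gamma$-weak learnability only for one-element sets $S$. Let $\varepsilon,\alpha\in(0,1)$ and*
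$$t\ge(c/\varepsilon)^{Cc^2/\gamma^2},\qquad n\ge Cc^2t^2\varepsilon^{-2}\big(t\log(2|\mathcal H|)+\log(c/\alpha)\big).$$
*Let $\hat f$ be the tree grown in $t$ greedy steps with $\mathcal L_\circ$ on $n$ noisy examples, with plurality labels. With probability at least $1-\alpha$,*
$$\mathbb E\big[\lambda(X)\mathbf 1\{\hat f(X)\ne f(X)\}\big]\le\varepsilon .$$

Appendix A.5 gives the proof. The left side equals the excess over the Bayes error on noisy labels. If $\lambda\ge\lambda_0>0$, the clean error is at most $\varepsilon/\lambda_0$.

**ANALYSIS OF SPECIFIC NOISE MODELS**

We apply the criterion to two families, with proofs in Appendix A.6. In the first, the pattern of the noise is arbitrary and its level is a small constant.

**Corollary 1.** *Let $M_k\subseteq\Delta$ be compact and convex with $e_k\in M_k$, and let $K_k=(1-\eta)e_k+\eta M_k$. Say that there is a* free pair flip *if, for some $j\ne k$, two distinct vectors in $M_k$ agree outside coordinates $j$ and $k$.*

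1. *If there is no free pair flip, then $K$ is separated for all sufficiently small $\eta>0$.*
2. *If there is one, then no loss tolerates $K$ for any $\eta>0$.*

At low noise levels, the only obstruction is therefore the freedom to vary one confusion probability on its own. With two classes, all instance dependence has this form.

In the second family, the flip rate is fixed and the adversary chooses which wrong label each example receives.

**Corollary 2.** *Let $c\ge3$ and $K_k=\{p\in\Delta:p_k=1-\eta\}$. If $\eta<1/3$, then $K$ is separated. If $\eta>1/3$, then no loss tolerates $K$.*

The true class remains the most likely label for all $\eta<1/2$. The threshold $1/3$ is thus a limit of greedy induction itself.

**CONCLUSION**

Loss design can make decision trees robust to instance-dependent label noise, with an exponential saving over the standard criteria. Separation determines when this is possible. The results assume deterministic true labels and concern trees with a bounded number of leaves. We have not settled boundary cases such as $\eta=1/3$ in Corollary 2, optimized constants, or tested the losses empirically.

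## A Theory and proofs

### A.1 Tree growth with informative splits

We first express weak learnability as a covariance bound.

**Lemma 1.** *Fix any distribution on examples. Let $\varphi$ be bounded with mean zero, and suppose it does not take both signs on any one class. Then some $h\in\mathcal H$ has $|\mathrm{Cov}(h,\varphi)|\ge\gamma\,\mathbb E|\varphi|$. If $\{\varphi>0\}$ or $\{\varphi<0\}$ lies within one class, weak learnability is needed only for one-element sets $S$.*

*Proof.* We may assume $\mathbb E|\varphi|>0$. The positive and negative parts $\varphi_\pm$ both have mean $\mathbb E|\varphi|/2$, and they are supported on disjoint sets of classes. Let $D_\pm$ have densities proportional to $\varphi_\pm$. Then
$$\mathrm{Cov}(h,\varphi)=\tfrac12\mathbb E|\varphi|\,\big(D_+(h=1)-D_-(h=1)\big).$$
Apply weak learnability with either set of classes as $S$. ∎

Now fix a measure $\mu$ of total mass at most 1, functions $\varphi_1,\dots,\varphi_J$ with values in $[0,1]$, and $\theta,\beta\in(0,1]$. Let $\mathbb E_A$ and $\mathrm{Cov}_A$ refer to $\mu$ conditioned on a node $A$. Suppose $h$ splits $A$ into children $A_0,A_1$ with proportions $\tau_0,\tau_1>0$. Define the seminorm
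$$\|\varphi\|_h=\Big(\sum_{b=0,1}\tau_b(\mathbb E_{A_b}\varphi-\mathbb E_A\varphi)^2\Big)^{1/2}=\frac{|\mathrm{Cov}_A(h,\varphi)|}{\sqrt{\tau_0\tau_1}}.$$
Call the split *$\beta$-informative* if
$$\frac1J\sum_{j=1}^J\frac{\|\varphi_j\|_h}{\mathbb E_A\varphi_j+\theta}\ge\beta .$$
The next lemma shows that such splits cannot put much mass in very small leaves. Its potential adapts the square-root criterion of Kearns & Mansour (1999).

**Lemma 2.** *Let $\delta=\beta^2/256$. If every split of a finite tree is $\beta$-informative, then its leaves satisfy $\sum_A\mu(A)^{1-\delta}\le\sqrt{2/\theta}$.*

*Proof.* Put $\nu_j(A)=\int_A(\varphi_j+\theta)\,d\mu$ and
$$\Psi(A)=\mu(A)^{1/2-\delta}\prod_j\nu_j(A)^{1/(2J)}.$$
Then $\sqrt\theta\,\mu(A)^{1-\delta}\le\Psi(A)\le\sqrt2\,\mu(A)^{1-\delta}$. It therefore suffices to show that $\Psi(A_0)+\Psi(A_1)\le\Psi(A)$ at each split.

By symmetry assume $\tau=\tau_1\le1/2$. Write $s=\sqrt{\tau(1-\tau)}$ and $a_j=\nu_j(A_1)/\nu_j(A)$. Since $a_j-\tau=\mathrm{Cov}_A(h,\varphi_j)/(\mathbb E_A\varphi_j+\theta)$, the average of $|a_j-\tau|$ is at least $\beta s$. By the AM–GM inequality,
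$$\frac{\Psi(A_0)+\Psi(A_1)}{\Psi(A)}\le\frac1J\sum_jZ(a_j),\qquad Z(a)=\tau^{1/2-\delta}\sqrt a+(1-\tau)^{1/2-\delta}\sqrt{1-a}.$$

Let $d=|\sqrt a-\sqrt\tau|$. We bound $Z(a)$ in three parts.

- The value at $\delta=0$ is $\sqrt{\tau a}+\sqrt{(1-\tau)(1-a)}\le1-d^2/2$.
- The first term adds $w\sqrt a$, where $w=(\tau^{-\delta}-1)\sqrt\tau$. Since $\delta\le1/8$, we have $w\le\delta\ln(1/\tau)\tau^{3/8}\le3\delta\tau^{1/4}$. Hence $w\sqrt a\le w\sqrt\tau+w^2+d^2/4\le5\delta\sqrt\tau+d^2/4$.
- The second term adds at most $\big((1-\tau)^{-\delta}-1\big)\sqrt{1-\tau}$. By Bernoulli's inequality this is at most $\delta\tau/\sqrt{1-\tau}\le\delta\sqrt\tau$.

As $\sqrt\tau\le\sqrt2\,s$, we obtain $Z(a)\le1-d^2/4+9\delta s$. As $\tau\le s$, we also have
$$|a-\tau|\le d^2+2d\sqrt\tau\le5d^2/\beta+\beta s/4 .$$
So the average of $d^2$ over $a=a_1,\dots,a_J$ is at least $3\beta^2s/20$. The average of $Z(a_j)$ is then at most $1-3\beta^2s/80+9\beta^2s/256\le1$. ∎

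Call estimated label masses *$\xi$-accurate* if their $\ell_1$ error is at most $\xi$ at every possible node of depth at most $t$. There are at most $(2|\mathcal H|+1)^t$ such nodes. By Hoeffding's inequality and a union bound, the empirical masses are $\xi$-accurate with probability at least $1-\alpha$ when
$$n\ge\frac{c^2}{2\xi^2}\Big(t\ln(2|\mathcal H|+1)+\ln\frac{2c}{\alpha}\Big).\tag{2}$$

**Lemma 3.** *Let the loss take values in $[0,B]$. Suppose some nodes of positive $\mu$-mass are designated* impure*, and at each impure node $A$:*

1. *some split has gain at least $\kappa\mu(A)$, where $\kappa>0$;*
2. *every split with at least half the largest gain at $A$ is $\beta$-informative.*

*Run $t$ greedy steps with $\xi$-accurate masses, where $\xi\le1/(6t)$. Then the final tree refines a partition into nodes whose impure cells have total $\mu$-mass at most*
$$\sqrt{2/\theta}\,\big(2B/(\kappa t)\big)^{\delta},\qquad\delta=\beta^2/256.$$

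*Proof.* The risk $\inf_v\sum_ky_k\mathcal L(e_k,v)$ is $B$-Lipschitz in $y$ for the $\ell_1$ norm. So each gain is estimated within $3B\xi\le B/(2t)$.

Let $G$ be the largest true gain over the current leaves. While $G>2B/t$, growth continues, and the chosen split has true gain at least $G-B/t$. This exceeds both $G/2$ and $B/t$. The total gain is at most $B$, so $G\le2B/t$ holds within $t$ steps.

Take the tree at the first such time, and prune it below every node that is not impure. All remaining splits are $\beta$-informative by condition 2. Each impure leaf has $\mu(A)\le2B/(\kappa t)$ by condition 1. Write $\mu(A)=\mu(A)^\delta\mu(A)^{1-\delta}$ and apply Lemma 2. ∎

### A.2 Proof of Theorem 1

**The loss.** For each $z\in\Delta$, separation and compactness of the $K_k$ give an affine function $g$ and a number $\sigma_g\in(0,1/2]$ such that:

- $g(z)=0$ and $|g|\le1$ on $\Delta$;
- on each $K_k$, either $|g|\ge2\sigma_g$ or $g\equiv0$, and the latter occurs for at most one $k$.

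Since $K_k$ is convex, $g$ has constant sign on it. The open sets $\{|g|<\sigma_g/2\}$ cover $\Delta$. Choose a finite subcover, with functions $g_1,\dots,g_N$ and numbers $\sigma_1,\dots,\sigma_N$. Let $\sigma=\min_i\sigma_i$.

Let $\psi_i$ be the Huber function, equal to $a^2$ for $|a|\le\sigma_i$ and to $2\sigma_i|a|-\sigma_i^2$ otherwise. Let $D_i(a',a)=\psi_i(a')-\psi_i(a)-\psi_i'(a)(a'-a)$ be its Bregman divergence. Define
$$\mathcal L(y,v)=\sum_{i=1}^ND_i\big(g_i(y),g_i(v)\big).$$
This is a proper loss in the form of Savage (1971). Each summand is a mixture of threshold losses, as in Schervish (1989), with thresholds that cut no $K_k$.

Since $0\le D_i(a',a)\le(a'-a)^2$, the loss lies in $[0,B]$ with $B=4N$. It is the Bregman divergence of $F=\sum_i\psi_i\circ g_i$. Hence the weighted mean minimizes it, and $\Phi(p)=\sum_kp_kF(e_k)-F(p)$. The gain of a split, divided by $P(A)$, is
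$$\sum_{i=1}^NG_i,\qquad G_i=\sum_b\tau_bD_i\big(g_i(q_{A_b}),g_i(q_A)\big)\le\|g_i\circ q\|_h^2.$$

We apply Lemma 3 with $\mu=P$. Put $g_0\equiv1$ and use the $J=(N+1)c$ functions
$$\varphi_{i,k}(x)=|g_i(q(x))|\,\mathbf 1\{f(x)=k\},\qquad0\le i\le N,\quad1\le k\le c.$$
Let $m=1-\max_kP(f=k\mid A)$, and call $A$ impure if $m>\theta$. Fix an impure node and number its plurality class 1.

**Some split has large gain.** Choose $i\ge1$ with $|g_i(q_A)|<\sigma_i/2$. The function $\varphi=g_i\circ q-g_i(q_A)$ has mean zero on $A$ and constant sign on each class. It satisfies $|\varphi|\ge\sigma$ on all classes but at most one, so $\mathbb E_A|\varphi|\ge\sigma m$. Lemma 1 gives a test with $\|g_i\circ q\|_h\ge2\gamma\sigma m$.

Let $a=g_i(q_A)$. We have $D_i(a',a)=(a'-a)^2$ when $|a'-a|\le\sigma_i/2$. By convexity, $D_i(a',a)\ge(\sigma_i/2)|a'-a|$ otherwise. So $D_i(a',a)\ge(\sigma/4)(a'-a)^2$ for all $a'\in[-1,1]$. This test therefore has gain at least
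$$\sigma^3\gamma^2m^2P(A).\tag{3}$$
Condition 1 holds with $\kappa=\sigma^3\gamma^2\theta^2$.

**Every split of comparable gain is informative.** Fix a split with two children of positive mass, and let
$$\beta_*=\max_{i,k}\frac{\|\varphi_{i,k}\|_h}{\mathbb E_A\varphi_{i,k}+\theta}.$$
Then $\|\varphi_{i,k}\|_h\le2\beta_*$ for all $k$, and $\|\varphi_{i,k}\|_h\le2\beta_*m$ for $k\ne1$. Note that $g_i\circ q$ is a signed sum of $\varphi_{i,1},\dots,\varphi_{i,c}$. We claim that
$$G_i\le(16c\beta_*m/\sigma)^2\quad\text{for every }i\ge1.\tag{4}$$
There are three cases.

- If $g_i\equiv0$ on $K_1$, then $\|g_i\circ q\|_h\le2c\beta_*m$.
- If $m>\sigma/4$, then $\|g_i\circ q\|_h\le2c\beta_*\le8c\beta_*m/\sigma$.
- Otherwise $m\le\sigma/4$ and, after a change of sign, $g_i\ge2\sigma_i$ on $K_1$.

In the third case, consider any node with a fraction $m'\le\sigma/2$ outside class 1. Its mean label has
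$$g_i\ge2\sigma_i(1-m')-m'\ge\sigma_i,$$
which lies in a linear piece of $\psi_i$. This applies to $A$ itself. So a child contributes to $G_i$ only if its fraction $m_b$ outside class 1 exceeds $\sigma/2$. Then $m_b-m\ge\sigma/4$, and its divergence is at most $4\le64(m_b-m)^2/\sigma^2$. Hence
$$G_i\le64\sigma^{-2}\Big\|\sum_{k\ne1}\varphi_{0,k}\Big\|_h^2\le64\sigma^{-2}(2c\beta_*m)^2,$$
which completes the proof of (4).

If a split has at least half the largest gain, then (3) and (4) give $\beta_*^2\ge\sigma^5\gamma^2/(512Nc^2)$. Condition 2 therefore holds with
$$\beta=\frac{\sigma^{5/2}\gamma}{Jc\sqrt{512N}}.$$
In particular, $\delta$ is $\gamma^2$ times a positive constant depending only on $K$.

**The error.** Separation makes the sets $K_k$ pairwise disjoint. Let $\rho\in(0,2]$ be the smallest $\ell_1$ distance between two of them. Set $\theta=\rho\varepsilon/32$ and $\xi=\rho\varepsilon/(16t)$. For $C$ large enough, (2) holds and
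$$t\ge(2B/\kappa)(2/\theta^3)^{1/(2\delta)}.$$

Assume the empirical masses are $\xi$-accurate. The impure cells in Lemma 3 then have total mass at most $\theta$. Let $M(A)$ be the mass of $A$ outside its true plurality class. Refinement cannot increase $\sum_AM(A)$, so the final leaves satisfy $\sum_AM(A)\le2\theta$.

Consider a final leaf with plurality class $k$, and let $r=\mathbb E[q(X)\mid A,f=k]\in K_k$. Its empirical label mass $\hat y$ satisfies $\|\hat y-P(A)r\|_1\le2M(A)+\xi$. If $P(A)>4(2M(A)+\xi)/\rho$, then $\hat y\ne0$ and
$$\Big\|\frac{\hat y}{\|\hat y\|_1}-r\Big\|_1\le\frac{2(2M(A)+\xi)}{P(A)}<\frac\rho2,$$
so the leaf receives class $k$. Whether or not this happens, the leaf contributes at most $4(2M(A)+\xi)/\rho$ to the error. The total is at most $(16\theta+4(t+1)\xi)/\rho\le\varepsilon$. ∎

### A.3 Proof of Theorem 2

Call a function *one-signed* on a set if it is non-negative throughout or non-positive throughout. Call $K$ *blocked* if there are a point $z\in\Delta$, a set $I$ of at least two classes, and nonempty finite sets $R_k\subseteq K_k$ for $k\in I$, with the following property. Every affine function that vanishes at $z$ and is one-signed on each $R_k$ vanishes on all the $R_k$.

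The theorem follows from the next two lemmas.

**Lemma 4.** *No loss tolerates a blocked model.*

*Proof.* We use the lemma of Stiemke (1915). For finitely many vectors $v_a$, either a combination with strictly positive coefficients is zero, or some $w$ has $\langle w,v_a\rangle\ge0$ for all $a$ with at least one strict inequality.

A *type* is a pair $a=(k_a,r_a)$ with $k_a\in I$ and $r_a\in R_{k_a}$. For $S\subseteq I$, let $\chi_S(a)=1$ if $k_a\in S$ and $\chi_S(a)=-1$ otherwise. Apply Stiemke's lemma to the vectors $\chi_S(a)(r_a-z)$. The second alternative is impossible, since the function $\langle w,\cdot-z\rangle$ would contradict blocking. So there are numbers $b^S_a>0$ with
$$\sum_ab^S_a\chi_S(a)(r_a-z)=0.$$
Normalize $b^I$ to a probability vector $p$, so that $\sum_ap_ar_a=z$. Choose $\zeta>0$ small enough that all the numbers
$$\pi_{S,a}=\tfrac12+\zeta\chi_S(a)b^S_a/p_a$$
lie in $(0,1)$. Then
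$$\sum_ap_a\pi_{S,a}(r_a-z)=0\quad\text{for every }S.\tag{5}$$
Let $2\gamma=\min_{S,a}|\pi_{S,a}-1/2|$, and fix an integer $L\ge1/\gamma$.

A *block* consists of a type $a\sim p$ and an independent uniform $\omega\in[0,1)$. It has class $k_a$, label distribution $r_a$, and tests
$$h_{S,l}(a,\omega)=\mathbf 1\{(\omega+l/L)\bmod1<\pi_{S,a}\},\qquad S\subseteq I,\quad0\le l<L.$$
At every point, the average of $h_{S,l}$ over $l$ is within $1/L$ of $\pi_{S,a}$. This average is at least $1/2+\gamma$ on classes in $S$ and at most $1/2-\gamma$ on the others. So the block is $\gamma$-weakly learnable. By (5), however, each single test is independent of the noisy label. Every test thus has zero gain under every loss.

To handle growth at zero gain, fix $t$ and take $t+1$ independent blocks with all their tests. First run the algorithm with a label drawn from $z$ independently of all blocks. Its $t$ splits leave some block unused. Now let that block determine the class and the label. Every node of the previous run, and every candidate child, has the same label mass as before. By induction, the algorithm builds the same tree.

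The leaf reached in this tree is independent of the true class. Every labeling therefore has clean error at least $1-\max_k\sum_{a:k_a=k}p_a>0$. Neither this number nor $\gamma$ depends on $t$. ∎

**Lemma 5.** *If $K$ is not blocked and each $K'_k$ lies in the relative interior of $K_k$, then $K'$ is separated.*

*Proof.* By compactness, choose finite sets $R_k\subseteq K_k$ such that $K'_k$ lies in the relative interior of $\mathrm{conv}\,R_k$. An affine function that is one-signed on $R_k$ then either vanishes on $R_k$ or is bounded away from zero on $K'_k$.

Fix $z\in\Delta$ and let $I_1$ be the set of all classes. While $|I_i|\ge2$, the absence of blocking gives an affine $g_i$ that vanishes at $z$, is one-signed on each $R_k$ with $k\in I_i$, and does not vanish on all of these sets. Put
$$I_{i+1}=\{k\in I_i:g_i\equiv0\text{ on }R_k\}.$$
The sets shrink strictly, so the process ends with at most one class left.

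Let $g=\sum_i\zeta^ig_i$ for a small $\zeta>0$. Then $g(z)=0$. If $k\in I_i\setminus I_{i+1}$, then $g_1,\dots,g_{i-1}$ vanish on $K'_k$ and $g_i$ is bounded away from zero there. So $g$ has no zero on $K'_k$ when $\zeta$ is small. On the remaining class, if there is one, $g$ vanishes identically. Thus $\{g=0\}$ is the required hyperplane. ∎

### A.4 Proof of Theorem 3

Let the segment be $r(s)\in K_1$ for $s\in[0,1]$, with $r$ affine. Choose $\kappa>0$ such that $\Phi(r(s))+\kappa s^2$ is concave. Fix $r'\in K_2$. A finite concave function is Lipschitz on compact subsets of the open simplex. So there is a $\Lambda>0$ such that, for all $s$ and all $m\in[0,1/2]$,
$$|\Phi((1-m)r(s)+mr')-\Phi(r(s))|\le\Lambda m,\qquad|\Phi(r(s))-\Phi(r')|\le\Lambda.$$
Put $m=3\varepsilon$, $d=\sqrt{8\Lambda m/\kappa}$ and $N=\lfloor1/(64d^2)\rfloor$. Then $N=\Theta(1/\varepsilon)$, and $d\le1/4$ for small $\varepsilon$.

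The features and tests are bits $x_0,\dots,x_N$. Let $W$ be a hidden fair bit. Given $W$, the bits $x_1,\dots,x_N$ are independent, and each equals $W$ with probability $1/2+d$. The bit $x_0$ is independent of all these and equals 1 with probability $m$.

- If $x_0=1$, the class is 2 and $q(x)=r'$.
- If $x_0=0$, the class is 1 and $q(x)=r\big(P(W=1\mid x_1,\dots,x_N)\big)$.

The test $x_0$ classifies perfectly, so the instance is $\tfrac12$-weakly learnable.

Consider a node defined by fewer than $N$ of the bits $x_1,\dots,x_N$. Let $s$ be the conditional probability of $W=1$ there. Its mean label is $(1-m)r(s)+mr'$, so $x_0$ has gain at most $2\Lambda m$ per unit mass.

An unused bit $x_i$ with $i\ge1$ has covariance $2ds(1-s)$ with $W$ and variance in $[3/16,1/4]$. Revealing it changes $s$ by a mean-zero amount whose variance $V$ satisfies
$$16d^2s^2(1-s)^2\le V\le4d^2/3.$$
If $s\in[1/4,3/4]$, its gain per unit mass is at least
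$$\kappa V-2\Lambda m\ge\tfrac9{16}\kappa d^2-2\Lambda m=\tfrac52\Lambda m .$$
A greedy split of such a node therefore uses a new bit other than $x_0$.

Follow a random example down the tree until it reaches a leaf, reaches depth $N$, or has $s\notin[1/4,3/4]$. Along this path $s$ is a martingale started at $1/2$. By Kolmogorov's inequality, the last event has probability at most $16N\cdot4d^2/3\le1/3$. Each node reached at depth $N$ has mass at most $(3/4)^N$. If the tree has fewer than $(4/3)^N/3$ leaves, the second event also has probability at most $1/3$.

With probability at least $1/3$, the example then ends in a leaf whose path does not test $x_0$. Any label errs on at least a fraction $m$ of such a leaf. The clean error is at least $m/3=\varepsilon$. ∎

### A.5 Proof of Theorem 4

Let $d\mu=\lambda\,dP$. By (1),
$$z(A):=y(A)-P(A)u=\int_A(e_{f(x)}-u)\,d\mu(x).$$
The risk of $A$ is $P(A)-\|z(A)\|$, so a split has gain $\|z(A_0)\|+\|z(A_1)\|-\|z(A)\|$. These are the gains for clean labels under $\mu$. This reweighting property of symmetric losses appears in Ghosh et al. (2017a).

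We apply Lemma 3 with $B=2$, $J=c$, $\varphi_k=\mathbf 1\{f=k\}$ and $\theta=\varepsilon/(3c)$. At a node with $\mu(A)>0$, let $p$ be the class distribution under $\mu$, numbered so that $p_1\ge p_2\ge\dots\ge p_c$. Call the node impure if $p_2>\theta$. Fix such a node and put
$$r=\|p-u\|,\qquad Q(a)=\sqrt{r^2+a^2}-r,\qquad a_0=\gamma p_2/\sqrt2.$$
The function $Q$ is convex and strictly increasing on $[0,\infty)$, with $Q(0)=0$.

**Condition 1.** Since $c\ge3$, there is a unit vector $g$ supported on the first three coordinates and orthogonal to both $u$ and $p$. From $g_3=-g_1-g_2$ we get $|g_1|+|g_2|\ge1/\sqrt2$. So $\varphi(x)=g_{f(x)}$ has mean zero on $A$ and $\mathbb E_A|\varphi|\ge p_2/\sqrt2$. One of its two signs occurs on only one class. Lemma 1 gives a split with
$$|\langle g,z(A_1)\rangle|\ge a_0\,\mu(A).$$
We have $\langle g,z(A)\rangle=0$. Reflecting $z(A_0)$ in $g^\perp$ and using the triangle inequality gives
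$$\|z(A_0)\|+\|z(A_1)\|\ge\big\|z(A)+2\langle g,z(A_1)\rangle g\big\|\ge\mu(A)\sqrt{r^2+4a_0^2}.$$
The gain is therefore at least $Q(2a_0)\mu(A)$. Since $r\le1$ and $2a_0\le1$, we have $Q(2a_0)\ge4a_0^2/3$. Condition 1 holds with $\kappa=\gamma^2\theta^2/2$.

**Condition 2.** Consider a split with at least half the largest gain. Its gain is positive, so both children have positive $\mu$-mass. Let $p^0,p^1$ be their class distributions, and put
$$V=\sum_b\tau_b\|p^b-p\|^2=\sum_k\|\varphi_k\|_h^2 .$$
By Jensen's inequality, $\sum_b\tau_b\|p^b-u\|\le\sqrt{r^2+V}$, so the gain is at most $Q(\sqrt V)\mu(A)$. Hence $Q(\sqrt V)\ge Q(2a_0)/2\ge Q(a_0)$, and $\sqrt V\ge a_0$.

Because $\varphi_1=1-\sum_{k\ge2}\varphi_k$, we have $\sqrt V\le\sqrt2\sum_{k\ge2}\|\varphi_k\|_h$. Also $p_k+\theta\le2p_2$ for $k\ge2$. Therefore
$$\frac1c\sum_k\frac{\|\varphi_k\|_h}{p_k+\theta}\ge\frac{a_0}{2\sqrt2\,c\,p_2}=\frac\gamma{4c}.$$
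Condition 2 holds with $\beta=\gamma/(4c)$, which gives $\delta=\gamma^2/(4096c^2)$.

**The error.** Take $\xi=\varepsilon/(6t)$. For a large enough absolute constant $C$, (2) holds and the bound in Lemma 3 is at most $\varepsilon/3$. Assume the empirical masses are $\xi$-accurate. In every cell that is not impure, the fraction outside the plurality class is at most $c\theta=\varepsilon/3$. So the best labeling of the final tree errs on $\mu$-mass at most $2\varepsilon/3$.

By (1),
$$y_k(A)-y_j(A)=\mu(A\cap\{f=k\})-\mu(A\cap\{f=j\}).$$
The empirical plurality label thus costs at most $\xi$ more than the best label at each leaf. The total additional cost is at most $(t+1)\xi\le\varepsilon/3$. ∎

### A.6 Proofs of the corollaries

**Corollary 1.** Since $M_k$ is convex and contains $e_k$, a free pair flip exists exactly when $e_j\in\mathrm{aff}\,M_k$ for some $j\ne k$.

Suppose there is none. We choose an affine function $g$ for each $z\in\Delta$.

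- If $z=e_k$, take $g$ vanishing on $M_k$ and nonzero at every $e_j$ with $j\ne k$.
- Otherwise, take $g$ vanishing at $z$ and nonzero at every vertex.

Both choices are possible because a real vector space is not a finite union of proper subspaces. For $z'$ near $z$ and $\eta$ small, the hyperplane $\{g=g(z')\}$ misses every $K_j$ with $g(e_j)\ne0$. If $z=e_k$, then $g$ is constant on $K_k$, so this hyperplane either misses or contains $K_k$. Finitely many of these neighborhoods cover $\Delta$. Hence $K$ is separated for all small $\eta$.

Now suppose $e_j\in\mathrm{aff}\,M_k=\mathrm{aff}\,K_k$. Take $z$ in the relative interior of $K_k$. Let $I=\{j,k\}$, $R_j=\{e_j\}$ and $R_k=\{z\pm\zeta(e_j-z)\}$, with $\zeta>0$ small enough that $R_k\subseteq K_k$. An affine $g$ with $g(z)=0$ takes the values $\pm\zeta g(e_j)$ on $R_k$. If it is one-signed there, it vanishes on $R_j\cup R_k$. So $K$ is blocked, and Lemma 4 applies. ∎

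**Corollary 2.** Let $\eta<1/3$ and $z\in\Delta$. Write $p_S=\sum_{k\in S}p_k$.

If some $z_k\ge1-\eta$, use the hyperplane $\{p_k=z_k\}$. It misses or contains $K_k$. It misses all the other sets, on which $p_k\le\eta$.

Otherwise some $S$ has $\eta<z_S<1-\eta$. To find it, take a single coordinate larger than $\eta$ if there is one. If there is none, add coordinates until their sum first exceeds $\eta$; the sum is then at most $2\eta<1-\eta$. We have $p_S\ge1-\eta$ on $K_k$ for $k\in S$, and $p_S\le\eta$ on the other sets. So $\{p_S=z_S\}$ misses them all, and $K$ is separated.

Now let $\eta>1/3$. Take $I=\{1,2,3\}$, $z=(e_1+e_2+e_3)/3$ and
$$R_k=\{(1-\eta)e_k+\eta e_j:j\in I\setminus\{k\}\}.$$
Let $g$ be affine with $g(z)=0$, and suppose it does not vanish on all the $R_k$. Its values $g_k=g(e_k)$ for $k\in I$ sum to zero and are not all zero. After renumbering and possibly negating $g$, we may assume $g_1\ge g_2\ge0$ and $g_1>0$. On $R_2$ it takes the values
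$$(1-\eta)g_2+\eta g_1>0\qquad\text{and}\qquad(1-2\eta)g_2-\eta g_1<0,$$
where the second inequality uses $1-2\eta<\eta$. So $g$ is not one-signed on $R_2$. Hence $K$ is blocked, and Lemma 4 applies. ∎
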